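# Optimal rates for generalized linear models with a dispersion parameter when the outliers do not depend on the covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study negative binomial (NB), normal and Beta regression with bounded covariates and parameters. Each response is replaced, with a common unknown probability at most $\varepsilon<1$, by a draw from an arbitrary distribution that does not depend on the covariates. For the NB and normal models, and for the Beta model with known dispersion, the minimax risk of the slopes is determined up to constants for every sample size, contamination level and design.

For fixed $\varepsilon>0$, the rate is $n^{-1/4}$ if no linear combination of the covariates is nearly two-valued. With a binary covariate, it is $n^{-1/6}$ if the dispersion is known. It falls to $n^{-1/10}$ for the normal model with unknown variance and for the NB model with unknown dispersion, the Poisson limit included. The slow rates concern the length of the slope vector and not its direction. A least squares estimator attains them, and is root $n$ consistent for all the parameters at every fixed nonzero slope vector.

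For Beta regression with a binary covariate and unknown dispersion, an example shows that, for any $\varepsilon>0$, no consistent estimator exists once the parameter set is large enough.

## 1 Introduction

Counts and proportions are often analyzed with generalized linear models (GLM) that contain a dispersion parameter, such as NB and Beta regression. Amiguet, Marazzi, Valdora and Yohai (2017) proposed a robust procedure for these models. They estimate the direction of the slope vector by the maximum rank correlation (MRC) estimator of Han (1987). The length of that vector (the scale factor), the intercept and the dispersion come from a robust simple regression. They then reject extreme residuals and refit by conditional maximum likelihood (ML).

Their theory concerns uncontaminated samples. Under contamination, the outliers that fall between the cutoff values remain in the fit, and the resulting error is studied by simulation. We ask whether some estimator can make this error vanish as $n$ grows, and how fast.

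For arbitrary outliers this is impossible. In normal regression with a fixed number of normal covariates and a small contamination level $\varepsilon$, the minimax rate is $n^{-1/2}+\varepsilon$ (Gao, 2020). When only the responses are contaminated, Diakonikolas et al. (2026) gain a factor $\sqrt{\log(n\varepsilon^2+e)}$ in the second term by using the tails of the covariates. With bounded covariates, the two-point argument of Chen et al. (2018), applied at each design point, again forces an error of order $\varepsilon$. Root $n$ rates are possible when errors independent of the covariates are *added* to the responses of a linear model (d'Orsi et al., 2021; see Diakonikolas et al., 2023, for GLM). Such an outlier still moves with the regression function. An excess zero or a code entered in place of a measurement does not.

We therefore consider outliers that *replace* the response and have the same unknown distribution for all covariate values. This case is suggested by the first step of Amiguet et al. That step rests on the stochastic ordering of the response distributions, and mixing them all with one fixed distribution preserves the ordering. This immunity of rank estimators was observed by Hausman et al. (1998) and Abrevaya and Hausman (1999), but it gives the slopes only up to scale. The scale has been estimated when the outliers have a special form, as with misclassified binary responses (Hausman et al., 1998) or mismatched records (Slawski et al., 2021). We are not aware of minimax results for an arbitrary outlier distribution.

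In this paper we show that the scale factor, the intercept and the dispersion can also be made immune to such outliers, at any level $\varepsilon<1$, provided the slopes are not all zero. We then determine the best uniform rate for the slopes. It is slower than $n^{-1/2}$, and it depends on the design through a single number, the gap in Pearson's inequality between kurtosis and skewness. It also depends on the dispersion parameter. With a binary covariate, not knowing the dispersion can change the rate from $n^{-1/6}$ to $n^{-1/10}$ in NB regression. Beta regression is an exception to the positive result: there the same situation destroys identifiability. Covariates and parameters are bounded throughout.

Some ingredients are borrowed. Our criterion is a kernel distance of the kind used by Alquier and Gerber (2024), with a free weight on the model as in Scott (2001) and Kanamori and Fujisawa (2015). We center it over the design, which removes the outlier distribution exactly. The lower bound uses Le Cam's two-point method. It also uses the heat equation of the normal family, which is known to slow down estimation in finite mixtures (Ho and Nguyen, 2016).

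Section 2 describes the model and Section 3 gives the lower bound. Section 4 defines an estimator that attains it. Section 5 treats Beta regression with unknown dispersion, and Section 6 is a discussion. The remaining proofs are in five appendices.

## 2 The model

Let $f(y;t,\alpha)$ be the density of a response with mean $\mu=h(t)$ and dispersion $\alpha$. We consider three families:

- the NB family, with $\mu=e^t$ and
$$f(y;t,\alpha)=\frac{\mu^y}{y!}\,(1+\alpha\mu)^{-y-1/\alpha}\prod_{0\le i<y}(1+i\alpha),\qquad y=0,1,\dots,$$
where $\alpha=0$ is the Poisson limit;
- the normal family, with $\mu=t$ and variance $\alpha$;
- the Beta family, with $\mu=e^t/(1+e^t)$ and shape parameters $\mu/\alpha$ and $(1-\mu)/\alpha$.

The covariates $x_1,\dots,x_n\in\mathbb R^p$ are fixed and standardized. We write "ave" for the average over all the indices involved. Fix $K\ge4$.

*Assumption A:* $\operatorname{ave}x_i=0$, $\operatorname{ave}x_ix_i^{\rm T}=I$, and $\|x_i\|\le K$ for all $i$. In particular $p\le K^2$.

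The parameter is $\theta=(\beta_1,b,\alpha)$, with intercept $\beta_1$ and slope vector $b$. It lies in
$$\Theta=\{|\beta_1|\le K,\ \|b\|\le K,\ \alpha\in\mathcal A\}.$$
The scale factor is $\eta=\|b\|$ and the direction is $\gamma=b/\eta$ (any unit vector if $b=0$). The linear predictors $t_i=\beta_1+b^{\rm T}x_i$ lie in $J=[-L,L]$, where $L=K+K^2$.

The next assumption specifies $\mathcal A$ and defines a number $\lambda$.

*Assumption B:* One of the following holds.

1. The family is NB and $\mathcal A=[\lambda,K]$, where $0\le\lambda\le1$.
2. The family is normal and $\mathcal A=[1/K,K]$. We put $\lambda=0$.
3. The family is any of the three and the dispersion is known, with value in $[1/K,K]$ (in $[0,K]$ for NB). We put $\lambda=1$.

For $0\le\varepsilon<1$, the model $\mathcal P_\varepsilon$ consists of the laws of independent responses $y_1,\dots,y_n$ with
$$y_i\sim a\,f(\cdot\,;t_i,\alpha)+(1-a)\,Q,\qquad \theta\in\Theta,\quad 1-\varepsilon\le a\le1,\tag{1}$$
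where $Q$ is an arbitrary distribution on the sample space. Both $a$ and $Q$ are unknown. Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $\lesssim$, depend only on $K$.

For a unit vector $\gamma$, put $v_i=\gamma^{\rm T}x_i$, $m_k=\operatorname{ave}v_i^k$, and
$$\kappa(\gamma)=(m_4-m_3^2-1)^{1/2},\qquad \kappa=\min_{\|\gamma\|=1}\kappa(\gamma).$$
The polynomial $g(v)=v^2-m_3v-1$ satisfies
$$\operatorname{ave}g(v_i)=\operatorname{ave}v_ig(v_i)=0,\qquad \operatorname{ave}g(v_i)^2=\kappa(\gamma)^2\le K^2 .$$
Hence $\kappa=0$ exactly when some linear combination of the covariates takes just two values. This happens whenever one covariate is binary.

The roots of $g$ are $v_\pm=\bar v\pm r$, where $\bar v=m_3/2$ and $r=(1+\bar v^2)^{1/2}$. Since $\operatorname{ave}(v_i-v_\mp)^2(v_i-v_\pm)=0$, each root is a weighted mean of the $v_i$. So $v_\pm\in[-K,K]$ and $1\le r\le K$. If $\varphi$ is smooth and $\varphi_1$ is the affine function that agrees with $\varphi$ at $v_\pm$, the interpolation error formula gives
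$$|\varphi(v_i)-\varphi_1(v_i)|\le\tfrac12\,|g(v_i)|\sup_{|v|\le K}|\varphi''(v)|.\tag{2}$$

## 3 A lower bound

Put $\nu=(1-\varepsilon)\sqrt n$ and $\omega(\eta)=\kappa\eta+\lambda\eta^2+\eta^4$. With the convention $1/0=\infty$, define
$$\eta_n=\min\left\{1,\ (\kappa\varepsilon\nu)^{-1/2},\ (\lambda\varepsilon\nu)^{-1/3},\ (\varepsilon\nu)^{-1/5}\right\},\qquad r_n=\min\{1,1/\nu\}+\varepsilon\eta_n .$$
The following theorem is proved in Appendix A.

**Theorem 1.** *Assume A and B, and let $\gamma$ satisfy $\kappa(\gamma)=\kappa$. There are $c,\eta_0>0$, depending only on $K$, such that the following statements hold for every estimator $\tilde b$.*

*(a) For every $0<\eta\le\eta_0$ there is a member of $\mathcal P_\varepsilon$ with $b=s\gamma$, $\eta\le s\le2\eta$, for which*
$$P\left(\|\tilde b-b\|\ge c\min\left\{\varepsilon\eta,\ \frac1{\nu\,\omega(\eta)}\right\}\right)\ge\frac14 .$$

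*(b) There is a member of $\mathcal P_\varepsilon$ with $b=s\gamma$, $s\ge0$, for which $P(\|\tilde b-b\|\ge c\,r_n)\ge1/4$.*

In particular, knowing the direction does not help.

The three exponents have a geometric explanation. As $t$ varies, $f(\cdot\,;t,\alpha)$ describes a curve in the space of distributions. The contamination translates this curve and shrinks it by the factor $a$. To first order only the product $a\eta$ is visible, so $a$ must be recovered from the bending of the curve.

With three distinct values of $t_i$, the bending is visible at order $\eta^2$. With two values only a chord is observed, and the length of the arc must be inferred from the direction of the chord. This is an effect of order $\eta^3$. In the normal family, and in the NB family at $\alpha=0$, a change of dispersion and intercept cancels this effect, and the first visible term has order $\eta^5$.

## 4 Estimation procedure

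### 4.1 The centered least squares estimator

We represent a response $y$ by a vector $\phi(y)$ of norm at most one in a real Hilbert space:

- for the NB family, $\phi(y)=(I(y=k))_{k\ge0}\in\ell^2$;
- for the Beta family, $\phi(y)=I(y\le\cdot\,)\in L^2[0,1]$;
- for the normal family, $\phi(y)=\frac12\big(I(y>0),e^{{\rm i}\zeta_1y},e^{{\rm i}\zeta_2y},e^{{\rm i}\zeta_3y}\big)\in\mathbb R\times\mathbb C^3$, with $\zeta_k=k/(3L)$.

Let $\Phi(t,\alpha)$ be the mean of $\phi(y)$ under $f(\cdot\,;t,\alpha)$. For vectors $G_1,\dots,G_n$ with average $\bar G$, put $\operatorname{sd}(G)^2=\operatorname{ave}\|G_i-\bar G\|^2$.

Under (1), the residual $\phi(y_i)-a\Phi(t_i,\alpha)$ has mean $(1-a)E_Q\phi$. This mean is unknown, but it is the same for all $i$. We therefore use the criterion
$$\mathcal C(a,\theta)=\operatorname{sd}\big(\phi(y_i)-a\,\Phi(\beta_1+b^{\rm T}x_i,\alpha)\big)^2 .$$
The *centered least squares estimator* $(\hat a,\hat\theta)$ is a measurable minimizer of $\mathcal C$ over $[1-\varepsilon,1]\times\Theta$. The next two theorems are proved in Appendices B to D.

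**Theorem 2.** *Assume A and B. For every member of $\mathcal P_\varepsilon$,*
$$E\|\hat b-b\|^2\le C\,r_n^2.\tag{3}$$
*If $\eta=\|b\|>0$, then also*
$$E\|\hat\gamma-\gamma\|^2\le\frac{C}{\nu^2\eta^2},\qquad E\|\hat\theta-\theta\|^2\le\frac{C}{\nu^2\omega(\eta)^2}.\tag{4}$$

Theorems 1 and 2 show that $r_n$ is the order of the minimax risk, uniformly in $n$, $\varepsilon$, $\lambda$ and the design.

By the first bound in (4), the error in the direction contributes only $O(1/\nu)$ to the error in $b$. Unlike the theory of the MRC estimator, this requires no continuous covariate. By the second bound, $\hat\theta$ is root $n$ consistent at every fixed $b\ne0$, for every $Q$ and every fixed $\varepsilon<1$. Theorem 1(a) shows that the factor $1/\omega(\eta)$ cannot be improved when $\eta\le\eta_0$ and $\varepsilon\nu\eta\,\omega(\eta)\ge1$.

### 4.2 Unknown contamination level

A bound $\varepsilon$ need not be supplied. Given $s\ge1$, we proceed as follows.

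**Step 1.** Compute the minimum $\mathcal C_{\min}$ of $\mathcal C$ over $[0,1]\times\Theta$.

**Step 2.** Among the points with $\mathcal C\le\mathcal C_{\min}+s^2/n$, choose one, $(\check a,\check\theta)$, with the largest $a$.

**Theorem 3.** *Assume A and B. For every $\varepsilon<1$ and every member of $\mathcal P_\varepsilon$, with probability at least $1-C/s^2$,*
$$\|\check b-b\|\le Cs\,r_n,\qquad \eta\,\|\check\gamma-\gamma\|\le Cs/\nu,\qquad \omega(\eta)\,\|\check\theta-\theta\|\le Cs/\nu .$$

**Remark 1.** Full efficiency at the model can be added by a standard switch. Use the ML estimator if it lies within $n^{-1/2}\log n$ of $\hat\theta$, and use $\hat\theta$ otherwise. For fixed $\varepsilon>0$ this preserves the order of (3), because $r_n$ is at least of order $n^{-1/4}$. At an uncontaminated model with $b\neq0$, where the ML estimator is root $n$ consistent, (4) shows that it is selected with probability tending to one.

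**Remark 2.** Model (1) need only hold approximately. Suppose that the $y_i$ are independent and that each law is within total variation distance $\delta$ of (1). Then Theorem 2 remains true with $\nu=(1-\varepsilon)/(n^{-1/2}+\delta)$; see Appendix D.

## 5 Beta regression with unknown dispersion

This case is not covered by Assumption B, and the next theorem shows why.

**Theorem 4.** *Assume A, and consider the Beta family with $\mathcal A=[1/K,K]$.*

*(a) Let $\kappa=0$, $\varepsilon>0$ and $K\ge\log(2/\varepsilon)$. Then two choices of $(a,\theta,Q)$ in (1) give the same distribution of the sample, although their slope vectors are at distance at least $K^{-1}\log(3/2)$. Hence no consistent estimator exists.*

*(b) Let $\kappa\ge\kappa_0>0$. Then Theorems 1, 2 and 3 hold with $\lambda=1$ and constants depending on $K$ and $\kappa_0$.*

*Proof of (a).* Let $\mathrm{Be}(A,B)$ be the Beta distribution with shape parameters $A$ and $B$. Put $\varepsilon'=\min(\varepsilon,1/3)$ and $A=\varepsilon'/(1-2\varepsilon')\le1$, so that $\varepsilon'=A/(2A+1)$. Multiplying the densities on the left below by $y+(1-y)$ gives
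$$\mathrm{Be}(A+1,A)=(1-\varepsilon')\,\mathrm{Be}(A+2,A)+\varepsilon'\,\mathrm{Be}(A+1,A+1),$$
$$\mathrm{Be}(A,A+1)=(1-\varepsilon')\,\mathrm{Be}(A,A+2)+\varepsilon'\,\mathrm{Be}(A+1,A+1).$$
Take $\gamma$ with $\kappa(\gamma)=0$. Then $u_i=(v_i-\bar v)/r=\pm1$ for all $i$.

The left sides form an uncontaminated model with $t_i=u_i\log(1+1/A)$ and $\alpha=1/(2A+1)$. The right sides form a model (1) with $t_i=u_i\log(1+2/A)$, $\alpha=1/(2A+2)$ and $Q=\mathrm{Be}(A+1,A+1)$. Both parameters lie in $\Theta$, since $\log(1+2/A)\le\log(2/\varepsilon')\le K$ and both dispersions lie in $[1/4,1]$. The distance between the slopes is $r^{-1}\log\{(A+2)/(A+1)\}\ge K^{-1}\log(3/2)$. ∎

Part (b) is proved in Appendix E.

As a numerical case, take two clean groups with means $0.1$ and $0.9$ and dispersion $0.8$. They cannot be distinguished from two groups with means $1/18$ and $17/18$, dispersion $4/9$, and $10\%$ of common contamination. The odds ratio is $81$ in the first description and $289$ in the second.

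## 6 Discussion

Table 1 summarizes the results for fixed $\varepsilon\in(0,1)$.

| Model | $\kappa$ bounded away from $0$ | $\kappa=0$ |
|---|---|---|
| NB, normal or Beta, known dispersion | $n^{-1/4}$ | $n^{-1/6}$ |
| NB, unknown dispersion bounded away from $0$ | $n^{-1/4}$ | $n^{-1/6}$ |
| NB, unknown dispersion, Poisson limit included | $n^{-1/4}$ | $n^{-1/10}$ |
| Normal, unknown variance | $n^{-1/4}$ | $n^{-1/10}$ |
| Beta, unknown dispersion | $n^{-1/4}$ | not identifiable if $K\ge\log(2/\varepsilon)$ |

*Table 1. Minimax rates for the slopes under Assumption A.*

Amiguet et al. separate the direction from the scale factor because rank correlation cannot identify the latter. Our results show that, under (1), this separation belongs to the problem itself. Under Assumption B the direction can be estimated at the parametric rate, while no second step can estimate the scale factor uniformly faster than in Table 1. The last column is not an unusual case: their length of stay regression includes the sex of the patient, and so has $\kappa=0$. The slow rates are worst-case rates, reached when the slopes are small. For larger slopes, (4) is the relevant bound.

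The results have limitations. The constants come partly from compactness arguments and are not explicit. They depend on $K$, so we do not treat growing dimension or unbounded leverage. The criterion $\mathcal C$ need not be convex, and we have not studied its numerical minimization or run simulations.

# Appendices

Subscripts $t$ and $\alpha$ denote partial derivatives. Let $\Lambda(y)$ be $1+y$, $1+y^2$ or $1+|\log(y(1-y))|$ for the NB, normal or Beta family respectively. Consider a compact set of values $(t,\alpha)$, with $\alpha\ge0$ for NB and $\alpha>0$ otherwise. From the formulas for the densities, on such a set every partial derivative of $\log f$ of a fixed order $m\ge1$ is $O(\Lambda^{2m})$. Moreover, for some $c>0$,
$$|\partial_t\log f|+|\alpha\,\partial_\alpha\log f|\lesssim\Lambda,\qquad \int e^{c\Lambda}\sup_{t,\alpha}f\lesssim1 .\tag{5}$$
Integrals over $y$ are sums in the NB case. These bounds justify the differentiations under the integral sign below. In particular, $\Phi$ is smooth.

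## A Proof of Theorem 1

Part (a) is trivial if $\varepsilon=0$, so let $\varepsilon>0$. Put
$$\tau=c_0\min\{\varepsilon,\ 1/(\nu\eta\,\omega(\eta))\}.$$
The constants $c_0$ and $\eta_0$ will be taken small.

*A path of models.* Put $u=(v-\bar v)/r$, so that $v_\pm$ correspond to $u=\pm1$, and $|u|\le K+1$ when $|v|\le K$. For $0\le s\le\tau$ define
$$\Delta_s=r\eta e^s,\quad a_s=(1-\varepsilon)e^{\tau-s},\quad t_s(u)=\Delta_su-\tfrac12c_1\Delta_s^2,\quad \alpha_s=\alpha_*-\tfrac12c_2\Delta_s^2 .$$
Write $\Delta=\Delta_\tau$. The constants are chosen as follows:

- in case B1, $c_1=1/3$, $c_2=2/3$ and $\alpha_*=\lambda+\Delta^2$;
- in case B2, $c_1=0$, $c_2=2/3$ and $\alpha_*=1$;
- in case B3, $c_1=c_2=0$ and $\alpha_*$ is the known dispersion.

The predictors $t_s(u_i)$ have slope vector $\eta e^s\gamma$. For small $c_0$ and $\eta_0$, all these parameters lie in $\Theta$, $e^\tau\le2$, and $1-\varepsilon\le a_s\le1-\varepsilon/2$.

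Let $\mathcal B$ be the rectangle $|t|\le(K+2)\Delta$, $\alpha\in\{\alpha_s:0\le s\le\tau\}$. Let $\bar f(y)$ and $\underline f(y)$ be the maximum and minimum of $f(y;t,\alpha)$ on $\mathcal B$. On $\mathcal B$, either $\alpha$ is constant or $\log\alpha$ varies by at most $\tau$. By (5), $\bar f\le e^{C(\Delta+\tau)\Lambda}\underline f$. So, for small $c_0$ and $\eta_0$, the function $M=\Lambda^{10}\bar f$ satisfies
$$\int M\lesssim1,\qquad \int M^2/\underline f\lesssim1 .\tag{6}$$
All derivatives of $f$ of order at most five are $O(M)$ on $\mathcal B$.

Put $\chi=\frac13f_{tt}-c_1f_t-c_2f_\alpha$. We claim that
$$|\chi_t|\lesssim(\lambda+\Delta^2)M\quad\text{on }\mathcal B.\tag{7}$$
In case B3 this holds because $\lambda=1$. In case B2, $f_\alpha=f_{tt}/2$, so $\chi=0$. In case B1, at $\alpha=0$ we have
$$f_t/f=y-\mu,\qquad f_{tt}/f=(y-\mu)^2-\mu,\qquad f_\alpha/f=\tfrac12\{(y-\mu)^2-y\}.$$
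Hence $\chi=0$ at $\alpha=0$ for all $t$. Since $|\partial_\alpha(\chi_t/f)|\lesssim\Lambda^8$, we get $|\chi_t|\lesssim\alpha\Lambda^8f$, which gives (7).

*The change along the path is almost independent of $i$.* We have $\partial_s\{a_sf(y;t_s(u),\alpha_s)\}=a_s\Gamma(u)$, where
$$\Gamma(u)=-f+(\Delta_su-c_1\Delta_s^2)f_t-c_2\Delta_s^2f_\alpha,$$
evaluated at $(t_s(u),\alpha_s)$. Differentiating twice in $u$ gives $|\Gamma''|\lesssim\Delta^2M$. Taylor's formula at $u=0$ gives
$$\tfrac12\{\Gamma(1)-\Gamma(-1)\}=\Delta_s^3\,\chi_t(t_s(0),\alpha_s)+O(\Delta^5M).$$
By (2) and (7),
$$|\Gamma(u_i)-\Gamma(-1)|\lesssim(\eta^2|g(v_i)|+\lambda\eta^3+\eta^5)M .$$
Put $H(u)=a_0f(\cdot\,;t_0(u),\alpha_0)-a_\tau f(\cdot\,;t_\tau(u),\alpha_\tau)$ and $H_*=H(-1)$. Integration over $s$ gives $\int|H_*|\lesssim\tau$ and
$$|H(u_i)-H_*|\lesssim(1-\varepsilon)\,\tau\,(\eta^2|g(v_i)|+\lambda\eta^3+\eta^5)M .\tag{8}$$

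*The outliers absorb $H_*$.* Since $\int H_*=a_0-a_\tau$, we may define
$$\pi=1-a_0-\int H_*^-=1-a_\tau-\int H_*^+ .$$
For small $c_0$, $\pi\ge\varepsilon/4$. Let $f_*$ be any density with parameter in $\mathcal B$, and define probability densities $q$ and $q'$ by
$$(1-a_0)q=H_*^-+\pi f_*,\qquad(1-a_\tau)q'=H_*^++\pi f_* .$$
Let $p_i$ be the density of $y_i$ in the model $s=0$ with outlier density $q$. Let $p_i'$ be its density in the model $s=\tau$ with outlier density $q'$. Then $p_i-p_i'=H(u_i)-H_*$ and $p_i\ge\underline f/4$. By (6) and (8),
$$\sum_i\int\frac{(p_i-p_i')^2}{p_i}\lesssim\nu^2\tau^2\eta^2\omega(\eta)^2\le c_0^2 .$$
The left side bounds the Kullback–Leibler divergence between the two laws of the sample. For small $c_0$, Pinsker's inequality shows that their total variation distance is at most $1/2$. Their slopes differ by at least $\eta\tau$. So, under one of the two laws, $\|\tilde b-b\|\ge\eta\tau/2$ with probability at least $1/4$. This proves (a).

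For (b), take $\eta=\eta_0\eta_n$. Then $\varepsilon\nu\eta\,\omega(\eta)\le3$, and (a) gives a bound of order $\varepsilon\eta_n$.

Next compare $b=0$ with $b=c_0\min(1,1/\nu)\gamma$. In both models take $\beta_1=0$, the same $\alpha$, $a=1-\varepsilon$, and $Q=f(\cdot\,;0,\alpha)$. Then $p_i=f(\cdot\,;0,\alpha)$ and $|p_i-p_i'|\lesssim(1-\varepsilon)\|b\|M$, where $M$ is defined as before for the parameters now involved. The sum of the divergences is again $O(c_0^2)$, which gives a bound of order $\min(1,1/\nu)$. The larger of the two bounds has order $r_n$. ∎

## B Chords of the model

In each family there is a unit vector $\ell$ with $\langle\ell,\Phi_t\rangle>0$ everywhere. We take minus the coordinate $k=0$ for NB, the constant function $-1$ for Beta, and the indicator coordinate for the normal family. For $z=(t,w,\alpha)$ and $\Delta=\sqrt w$, define
$$S(z)=\frac12\int_{-1}^1\Phi_t(t+u\Delta,\alpha)\,du,\qquad N(z)=\frac{S(z)}{\langle\ell,S(z)\rangle}.$$
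Thus $2\Delta S=\Phi(t+\Delta,\alpha)-\Phi(t-\Delta,\alpha)$, and $N$ is the normalized direction of this chord.

Both $S$ and $N$ are smooth up to $w=0$. Indeed, for any smooth $G$, integration by parts gives
$$\partial_w\int_{-1}^1(1-u^2)^kG(t+u\Delta)\,du=\frac1{4(k+1)}\int_{-1}^1(1-u^2)^{k+1}G''(t+u\Delta)\,du .$$

**Lemma 1.** *Assume B. Let $z,z'\in J\times[0,L^2]\times\mathcal A$, and write $N=N(z)$, $N'=N(z')$. Then*
$$(\lambda+w+w')\,|w-w'|\lesssim\|N-N'\|,\tag{9}$$
$$|t-t'|+|\alpha-\alpha'|\lesssim\|N-N'\|+|w-w'|.\tag{10}$$

We use the following *compactness argument*. Let $G$ be continuously differentiable on a compact convex set. Suppose that $z_k\ne z_k'$ and $\|G(z_k)-G(z_k')\|=o(\|z_k-z_k'\|)$. Along a subsequence, $z_k\to z$, $z_k'\to z'$, and $(z_k-z_k')/\|z_k-z_k'\|$ tends to a unit vector $\dot z$. Then $G(z)=G(z')$. If this forces $z=z'$, the derivative of $G$ at $z$ in the direction $\dot z$ is zero. We call such a $\dot z$ a null direction, and denote derivatives along it by a dot. For $G=N$, a null direction satisfies $\dot S\propto S$.

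*Proof for the NB family.* We work with $\alpha\in[0,K]$, so that the constants do not depend on $\lambda$ or on the known dispersion.

*Injectivity.* The $j$th factorial moment of the NB distribution is $\mu^j\prod_{i<j}(1+i\alpha)$. Hence the factorial moments $s_j$ of the sequence $S$ satisfy
$$\frac{s_{j+1}}{s_j}=e^t(1+j\alpha)\frac{\sinh((j+1)\Delta)}{\sinh(j\Delta)},\qquad j\ge1,\tag{11}$$
where the last fraction is $1+1/j$ at $\Delta=0$. These ratios are determined by $N$.

For $\Delta>0$ the last fraction equals $e^\Delta+2\sinh\Delta/(e^{2j\Delta}-1)$. So (11) is the affine function $e^{t+\Delta}(1+j\alpha)$ of $j$ plus a positive remainder. For $\Delta=0$ it is the affine function $e^t(1+\alpha+j\alpha)$ plus the remainder $e^t/j$. In both cases the remainder tends to zero and its $j$th root tends to $e^{-2\Delta}$. The remainder therefore determines $\Delta$, and the affine part then determines $t$ and $\alpha$. Thus $N$ is injective.

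*Null directions.* Differentiating the logarithm of (11) in a null direction gives
$$\dot t+\frac{j\dot\alpha}{1+j\alpha}+\dot w\,l_j=0,\qquad j\ge1 .$$
Here $l_j=(2j+1)/6$ if $w=0$, and otherwise
$$l_j=\frac1{2\Delta}\left\{1+\frac{2(j+1)}{e^{2(j+1)\Delta}-1}-\frac{2j}{e^{2j\Delta}-1}\right\}.$$
If $\dot w=0$, the equation gives $\dot t=\dot\alpha=0$. So $\dot w\ne0$, and $l_j$ is a rational function of $j$. For $w>0$ this is impossible, because $l_j$ differs from a constant by a nonzero, exponentially small amount. For $w=0$, $l_j$ is unbounded, which forces $\alpha=0$. Hence a null direction must satisfy
$$w=\alpha=0,\qquad(\dot t,\dot w,\dot\alpha)\propto(-\tfrac16,\,1,\,-\tfrac13).\tag{12}$$
No null direction has $\dot w=0$, so the compactness argument proves (10). None has $\dot\alpha=0$, so $\|z-z'\|\lesssim\|N-N'\|$ when $\alpha=\alpha'$. This settles case B3.

*The Poisson boundary.* Put $\sigma=\alpha+\alpha'+w+w'$. For (9) in case B1, it suffices to exclude a sequence of pairs with $w\neq w'$ and $\|N-N'\|=o(\sigma|w-w'|)$. By (12), along a subsequence both points tend to some $(t_0,0,0)$, and $\|z-z'\|=O(|w-w'|)$.

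Let $\tilde f_j=\frac12\int_{-1}^1f(j;t+u\Delta,\alpha)\,du$ and $q_j=(j+1)\tilde f_{j+1}/\tilde f_j$, for $j\ge1$. The identity $f_t(y)=yf(y)-(y+1)f(y+1)$ gives $\tilde f_j=-j^{-1}\sum_{y<j}S_y$. Hence
$$\Psi_2=q_3-2q_2+q_1,\qquad\Psi_3=q_4-3q_3+3q_2-q_1$$
are smooth functions of $N$ near the limit point. Their increments between $z$ and $z'$ are therefore $o(\sigma|w-w'|)$.

We now expand these two functions. With $m=\mu/(1+\alpha\mu)$ we have $(j+1)f(j+1)=(1+j\alpha)\,m\,f(j)$. Therefore
$$q_j=(1+j\alpha)\left\{m+w\left(\frac{m_{tt}}6+\frac{m_t}3\,\frac{j-\mu}{1+\alpha\mu}\right)\right\}+O(w^2).$$
The explicit part is quadratic in $j$, with leading coefficient $\frac13\mu\alpha w(1+O(\alpha))$.

For the term in $w^2$, set $\alpha=0$. Then $q_j=\mu\exp\{H(j+1)-H(j)\}$, where $H$ is the cumulant generating function of the density proportional to $\exp(-\mu e^x)$ on $[-\Delta,\Delta]$. After rescaling to $[-1,1]$, this density is uniform up to a factor $1+O(\Delta)$. So its first two cumulants are $O(w)$, the third is $O(w^2)$, and the fourth is $-\frac2{15}w^2+o(w^2)$. The remaining part of $H$ is $o(w^2)$. It follows that, up to $o(w^2)$, $q_j$ is a cubic in $j$ with third difference $-\frac2{15}\mu w^2$.

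Combining the two expansions, for some smooth function $k(t)$,
$$\Psi_3=-\tfrac2{15}e^tw^2+O((\alpha+w)^3),\qquad\Psi_2=\tfrac23e^t\alpha w+k(t)w^2+O((\alpha+w)^3).$$
The remainders are smooth, so their gradients are $O((\alpha+w)^2)$. Consequently
$$\frac{\Psi_3(z)-\Psi_3(z')}{w-w'}=-\tfrac2{15}e^t(w+w')+O(\sigma^2),$$
$$\frac{\Psi_2(z)-\Psi_2(z')}{w-w'}=\tfrac13e^t(\alpha+\alpha')+O(w+w')+O(\sigma^2).$$
Both left sides are $o(\sigma)$. The first equation gives $w+w'=o(\sigma)$, and the second then gives $\alpha+\alpha'=o(\sigma)$. This contradicts the definition of $\sigma$.

*Proof for the normal family.* The complex coordinates of $S$ are
$$S_k=\tfrac12\,{\rm i}\zeta_k\,e^{{\rm i}\zeta_kt-\alpha\zeta_k^2/2}\,\frac{\sin(\zeta_k\Delta)}{\zeta_k\Delta},\qquad k=1,2,3.$$
Since $\zeta_k\Delta\le1$ and $\zeta_k|t|\le1$, the $N_k$ are bounded away from zero, and their arguments give $|t-t'|\lesssim\|N-N'\|$. By the product formula for the sine,
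$$\log(|N_k|/\zeta_k)=d(z)-\tfrac12\alpha\zeta_k^2-\sum_{m\ge1}d_mw^m\zeta_k^{2m},$$
where all $d_m>0$ and $d(z)$ does not depend on $k$.

Take divided differences with respect to $\zeta_k^2$. The second divided difference is minus a series in $w^2,w^3,\dots$ with positive coefficients. This gives $|w^2-w'^2|\lesssim\|N-N'\|$, which is (9) in case B2. The first divided difference is $-\alpha/2$ minus a series in $w,w^2,\dots$ with positive coefficients. This gives (10). It also gives $|w-w'|\lesssim\|N-N'\|$ when $\alpha=\alpha'$, which is (9) in case B3.

*Proof for the Beta family with known dispersion.* For fixed $\alpha$, this is an exponential family with statistic $T=\log(y/(1-y))$ and natural parameter $\vartheta=h(t)/\alpha$, where $\vartheta_t>0$. The vector $S$ is the integral of the signed density
$$s=\frac{f(\cdot\,;t+\Delta,\alpha)-f(\cdot\,;t-\Delta,\alpha)}{2\Delta}\quad(w>0),\qquad s=f_t\quad(w=0).$$
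The functions $T^ke^{\vartheta T}$, for distinct pairs $(k,\vartheta)$, are linearly independent. So, for fixed $\alpha$, $N$ determines $t+\Delta$ and $t-\Delta$.

Suppose that $\dot s\propto s$ and $\dot\alpha=0$. If $w>0$, the coefficients of the two functions $Te^{\vartheta T}$ give $\dot t\pm\dot\Delta=0$. If $w=0$, then $\dot s=\dot tf_{tt}+\dot wf_{ttt}/6$, and $\partial_t^kf/f$ is a polynomial of exact degree $k$ in $T$. In both cases $\dot t=\dot w=0$. The compactness argument, applied to pairs with $\alpha=\alpha'\in[1/K,K]$, gives $\|z-z'\|\lesssim\|N-N'\|$. ∎

## C An inverse inequality

Let $\theta,\theta'\in\Theta$ satisfy $\|b'\|\le\|b\|=\eta$, with $\eta>0$, and let $\gamma=b/\eta$. For any $\rho>0$, put
$$R(x)=\Phi(\beta_1+b^{\rm T}x,\alpha)-\rho\,\Phi(\beta_1'+b'^{\rm T}x,\alpha'),\qquad D=\operatorname{sd}(R(x_i)).$$

**Lemma 2.** *Assume A and B. Uniformly in $\rho$,*
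$$\{\kappa(\gamma)\eta+\lambda\eta^2+\eta^4\}\,\|b-b'\|\lesssim D,\tag{13}$$
$$\|b-\rho b'\|+\eta\|\theta-\theta'\|\lesssim D+\eta\|b-b'\|.\tag{14}$$

*Proof.* We first use pairs of design points and then triples.

*Pairs.* Let $d_{ij}=\|R(x_i)-R(x_j)\|$, so that $\operatorname{ave}d_{ij}^2=2D^2$. Put $\Delta=(t_i-t_j)/2$, which may now be negative. Let $S_{ij}$ and $N_{ij}$ be evaluated at $((t_i+t_j)/2,\Delta^2,\alpha)$. Primes refer to $\theta'$. Then
$$R(x_i)-R(x_j)=kN_{ij}-k'N_{ij}',\qquad k=2\Delta\langle\ell,S_{ij}\rangle,\quad k'=2\rho\Delta'\langle\ell,S_{ij}'\rangle .$$
Taking the inner product with $\ell$ gives $|k-k'|\le d_{ij}$. The function $\langle\ell,S\rangle$ is Lipschitz and bounded away from zero, and $N$ is bounded. Hence
$$|\Delta|\,\|N_{ij}-N_{ij}'\|\lesssim d_{ij},\qquad\text{and}\quad|\Delta|\lesssim d_{ij}\ \text{ if }\Delta\Delta'\le0,\tag{15}$$
$$|\Delta-\rho\Delta'|\lesssim d_{ij}+|\Delta|\,\|\theta-\theta'\|.\tag{16}$$
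By (10) and (15), $|\Delta|\,\|\theta-\theta'\|\lesssim d_{ij}+|\Delta|\,\|b-b'\|$. Square this inequality and (16), and average over $i,j$. Since $\operatorname{ave}\{u^{\rm T}(x_i-x_j)\}^2=2\|u\|^2$ for every $u$, we obtain (14).

Next,
$$\Delta^2(\lambda+\Delta^2)\,|\Delta-\Delta'|\lesssim d_{ij}.\tag{17}$$
If $\Delta\Delta'>0$, this follows from (9), (15) and $|\Delta^2-\Delta'^2|\ge|\Delta|\,|\Delta-\Delta'|$. Otherwise it follows from the second part of (15).

Put $X=x_i-x_j$. Expanding the product and using Assumption A,
$$\operatorname{ave}(u^{\rm T}X)^2(b^{\rm T}X)^2=2\operatorname{ave}(u^{\rm T}x_i)^2(b^{\rm T}x_i)^2+2\|u\|^2\eta^2+4(u^{\rm T}b)^2\ge2\|u\|^2\eta^2 .$$
Jensen's inequality, with weights proportional to $(u^{\rm T}X)^2$, then gives
$$\operatorname{ave}(u^{\rm T}X)^2(b^{\rm T}X)^{2m}\ge2\|u\|^2\eta^{2m},\qquad m\ge1.$$
Take $u=b-b'$ and $m=2,4$. The averaged square of (17) yields
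$$(\lambda\eta^2+\eta^4)\|b-b'\|\lesssim D.\tag{18}$$

*Triples.* It remains to bound $\kappa(\gamma)\eta\|b-b'\|$. Let $\delta$ be a small constant. If $\eta>\delta$, the bound follows from (18). If $D>\delta\eta$, it follows from $\|b-b'\|\le2\eta$. So assume that $\eta\le\delta$ and $D\le\delta\eta$. Then (14) gives $\|b-\rho b'\|\le\eta/2$, and hence $\rho\ge1/2$.

By (10), the vector $N_t(\beta_1,0,\alpha)$ has norm bounded away from zero. Let $\ell_2$ be the unit vector in its direction. Define the divided difference $U=U(t_i,t_j,t_k,\alpha)$ by
$$\langle\ell_2,N_{ij}-N_{ik}\rangle=(t_j-t_k)\,U,$$
extended by continuity to $t_j=t_k$. It is a Lipschitz function of its four arguments. At $(\beta_1,\beta_1,\beta_1,\alpha)$ it equals $\frac12\|N_t(\beta_1,0,\alpha)\|$. So, for small $\delta$, $U\gtrsim1$ for every triple.

Let $U'$ be the same function at the primed arguments. Then
$$\begin{aligned}\langle\ell_2,(N_{ij}-N_{ij}')-(N_{ik}-N_{ik}')\rangle={}&(1-\rho^{-1})(t_j-t_k)U+\rho^{-1}(t_j-t_k)(U-U')\\&+\rho^{-1}\{t_j-t_k-\rho(t_j'-t_k')\}U'.\end{aligned}$$
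Multiply by $(t_i-t_j)(t_i-t_k)$, and put $V=(t_i-t_j)(t_i-t_k)(t_j-t_k)$. By (15) and (16),
$$|V|\,|1-\rho^{-1}|\lesssim\eta\,(d_{ij}+d_{ik}+d_{jk})+|V|\,\|\theta-\theta'\|.$$
Up to sign, $V$ is a Vandermonde determinant. The Cauchy–Binet formula gives
$$\operatorname{ave}V^2=6\eta^6\det\begin{pmatrix}1&0&1\\0&1&m_3\\1&m_3&m_4\end{pmatrix}=6\eta^6\kappa(\gamma)^2.\tag{19}$$
Therefore
$$\kappa(\gamma)\eta^2|1-\rho^{-1}|\lesssim D+\kappa(\gamma)\eta^2\|\theta-\theta'\|.$$
Now $b-b'=(1-\rho^{-1})b+\rho^{-1}(b-\rho b')$. Using (14), we get
$$\kappa(\gamma)\eta\|b-b'\|\lesssim D+\kappa(\gamma)\eta^2\|b-b'\|.$$
For small $\delta$ the last term is absorbed by the left side. This proves (13). ∎

**Lemma 3.** *Under Assumption A, (13) and (14) imply*
$$\|b-b'\|\lesssim D+|\rho-1|\,\eta,\tag{20}$$
$$\eta\|\gamma-\gamma'\|\lesssim D,\tag{21}$$
$$\sup_{\|x\|\le2K}\|\partial_x^mR(x)\|\lesssim D,\qquad5\le m\le p+5.\tag{22}$$

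*Proof.* By (14), $\|b-b'\|\le CD+C\eta\|b-b'\|+|\rho-1|\eta$. This gives (20) if $\eta\le1/(2C)$. Otherwise (20) follows from (13).

For (22), write
$$b^{\otimes m}-\rho b'^{\otimes m}=(b-\rho b')\otimes b'^{\otimes(m-1)}+b\otimes(b^{\otimes(m-1)}-b'^{\otimes(m-1)}).$$
By the smoothness of $\Phi$ and (14),
$$\|\partial_x^mR\|\lesssim\eta^{m-1}\{\eta\|\theta-\theta'\|+\|b-\rho b'\|+\|b-b'\|\}\lesssim D+\eta^{m-1}\|b-b'\|.\tag{23}$$
For $m\ge5$, the right side is $O(D)$ by (13).

For (21), write $b'=\eta'\gamma+u$, with $u\perp\gamma$ and $\eta'\in\mathbb R$. Put $\psi=\langle\ell,\Phi\rangle$ and
$$\varphi(v)=\psi(\beta_1+\eta v,\alpha)-\rho\,\psi(\beta_1'+\eta'v,\alpha').$$
By the mean value theorem,
$$\langle\ell,R(x_i)\rangle=\varphi(v_i)-\rho\,k_i\,u^{\rm T}x_i,\qquad c\le k_i\le C.\tag{24}$$
The computation in (23), with $m=2$, gives $\sup|\varphi''|\lesssim D+\eta\|b-b'\|$. By (2) and (13), $\varphi(v_i)$ is therefore within $O(D)$ of an affine function of $v_i$ in root mean square.

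The vector $(u^{\rm T}x_i)_i$ is orthogonal to all such affine functions. Multiplying (24) by $u^{\rm T}x_i$ and averaging thus gives $\rho\|u\|\lesssim D$. Multiplying by $v_i$ instead, and using $c\le\psi_t\le C$, gives $\eta\lesssim D+\rho\max(\eta',0)$.

There are now two possibilities. If $\eta\lesssim D$, then (21) is trivial. Otherwise $\eta\lesssim\rho\eta'$, and the angle between $\gamma$ and $\gamma'$ is at most $\|u\|/\eta'\lesssim D/\eta$. ∎

## D Proof of Theorems 2 and 3

Let $(a,\theta)$ be the true parameter and $(a',\theta')$ any point of $[0,1]\times\Theta$. Put
$$G(x)=a'\Phi(\beta_1'+b'^{\rm T}x,\alpha')-a\,\Phi(\beta_1+b^{\rm T}x,\alpha),\qquad e_i=\phi(y_i)-E\phi(y_i).$$
The $e_i$ are independent, with mean zero and $E\|e_i\|^2\le1$. Centering removes $(1-a)E_Q\phi$, so
$$\mathcal C(a',\theta')-\mathcal C(a,\theta)=\operatorname{sd}(G)^2-2\operatorname{ave}\langle e_i,G(x_i)-\bar G\rangle.\tag{25}$$

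Suppose that $a'>0$ and that the two slopes are not both zero. Then $G=\pm\tilde aR$, with $R$ as in Appendix C. Here $\tilde a\in\{a,a'\}$ is the weight attached to the longer slope vector, and $\rho$ is the other weight divided by $\tilde a$. By (22), the derivatives of $G$ of orders $5$ to $p+5$ are $O(\operatorname{sd}(G))$ on $\|x\|\le2K$. By continuity, this holds for all $(a',\theta')$.

*The stochastic term.* Write $G-\bar G=P+H$, where $P$ is the Taylor polynomial of degree four at $0$. The remainder $H$ and its derivatives up to order $p+1$ are $O(\operatorname{sd}(G))$ on $\|x\|\le2K$. Hence $\operatorname{ave}\|P(x_i)\|^2\lesssim\operatorname{sd}(G)^2$.

Expand $P$ in a basis of the polynomials of degree at most four on the design, orthonormal with respect to ave. Multiply $H$ by a fixed smooth function that equals one on $\|x\|\le K$ and is supported in $\|x\|<2K$. Expand the product in a real Fourier series on $[-2K,2K]^p$. The coefficients of frequency $k\in\mathbb Z^p$ are $O((1+\|k\|)^{-p-1}\operatorname{sd}(G))$.

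Together these give a representation $G(x_i)-\bar G=\sum_jG_j\,\xi_j(x_i)$ with
$$\operatorname{ave}\xi_j(x_i)^2\le1,\qquad\|G_j\|\le\pi_j\operatorname{sd}(G),\qquad\sum_j\pi_j\lesssim1 .$$
The real functions $\xi_j$ and the numbers $\pi_j$ do not depend on $(a',\theta')$. Put $W=\sum_j\pi_j\|\operatorname{ave}_i\xi_j(x_i)e_i\|$. By Minkowski's inequality, $EW^2\lesssim1/n$. By (25), simultaneously for all $(a',\theta')$,
$$\mathcal C(a',\theta')-\mathcal C(a,\theta)\ge\operatorname{sd}(G)^2-2W\operatorname{sd}(G)\ge-W^2.\tag{26}$$

*Proof of Theorem 2.* At the minimizer, (26) gives $\operatorname{sd}(G)\le2W$. Put $\bar\eta=\max(\|b\|,\|\hat b\|)$. There is nothing to prove if $\bar\eta=0$. Otherwise, since $\tilde a\ge1-\varepsilon$,
$$D\le Z/\nu,\qquad Z=2\sqrt n\,W,\qquad EZ^2\lesssim1 .$$
We have two bounds:
$$\|\hat b-b\|\lesssim Z/\nu+\varepsilon\bar\eta,\qquad\|\hat b-b\|\lesssim Z/(\nu\,\omega(\bar\eta)).$$
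If $\varepsilon\le1/2$, the first follows from (20), because $|\rho-1|\le2\varepsilon$. If $\varepsilon>1/2$, it follows from $\|\hat b-b\|\le2\bar\eta$. The second follows from (13).

Use the first bound when $\bar\eta\le\eta_n$, and the second when $\bar\eta>\eta_n$. If $\eta_n=1$, then $\omega(\eta_n)\ge1$. If $\eta_n<1$, then $\varepsilon\nu\eta_n\,\omega(\eta_n)\ge1$. So in all cases
$$\|\hat b-b\|\lesssim(1+Z)(1/\nu+\varepsilon\eta_n).$$
Together with $\|\hat b-b\|\le2K$, this proves (3).

The first part of (4) follows from (21) and $\bar\eta\ge\eta$. For the second, (13), (14) and $\omega(\bar\eta)\lesssim\bar\eta$ give
$$\|\hat\theta-\theta\|\lesssim D/\bar\eta+\|\hat b-b\|\lesssim D/\omega(\bar\eta)\le Z/(\nu\,\omega(\eta)).\qquad∎$$

In the setting of Remark 2, each $E\phi(y_i)$ changes by at most $2\delta$ in norm. So (26) holds with $W+2\delta$ in place of $W$, and the same proof applies.

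*Proof of Theorem 3.* The event $W\le s/\sqrt n$ has probability at least $1-C/s^2$. On this event, (26) shows that the true parameter is among the candidates in Step 2. Hence $\check a\ge a\ge1-\varepsilon$.

Moreover, $\mathcal C(\check a,\check\theta)\le\mathcal C(a,\theta)+s^2/n$, so (26) gives $\operatorname{sd}(G)\le3s/\sqrt n$. The preceding proof now applies with $Z=3s$. ∎

## E Proof of Theorem 4(b)

The lower bounds follow from the submodel with known dispersion. For the upper bounds it suffices to prove (13) and (14) with $\lambda=1$, because Lemma 3 and Appendix D use Assumption B only through these two inequalities.

We first show that, for ordered triples $t_1\le t_2\le t_3$ and $t_1'\le t_2'\le t_3'$ in $J$,
$$|\alpha-\alpha'|\lesssim\|N_{12}-N_{12}'\|+\|N_{23}-N_{23}'\|.\tag{27}$$
Suppose not. Apply the compactness argument to $(N_{12},N_{23})$, regarded as a function of five variables: the two midpoints, the two values of $w$, and $\alpha$.

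Let $A_2$ and $B_2$ be the shape parameters at $(t_2,\alpha)$. Let $s_{12}$ and $s_{23}$ be the signed densities of Appendix B. Whether or not some of the points coincide,
$$\lim_{y\to0}\frac{\log|s_{23}(y)|}{\log y}=A_2-1,\qquad\lim_{y\to1}\frac{\log|s_{12}(y)|}{\log(1-y)}=B_2-1 .$$
So $(N_{12},N_{23})$ determines $\alpha=1/(A_2+B_2)$. By Appendix B it then determines the other four variables. The two limit points therefore coincide, and we obtain a null direction. We show that it has $\dot\alpha=0$.

- Suppose that one of the two chords has $w=0$ at the limit point. For this chord, $\dot s=\dot tf_{tt}+\dot\alpha f_{t\alpha}+\dot wf_{ttt}/6$ is proportional to $f_t$. As $y\to0$, only the last term can have order $f\,|\log y|^3$, so $\dot w=0$. Then $\dot s/s=\dot A\log y+\dot B\log(1-y)+O(1)$ near both endpoints, where $A$ and $B$ are the shape parameters at the midpoint. Hence $\dot A=\dot B=0$, and $\dot\alpha=0$.

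- Suppose that $t_1<t_2<t_3$ at the limit point. The endpoints of the chords are then smooth functions of the five variables, and $\dot t_2$ is the same for both chords. Let $f_k$ be the density at $t_k$. In the relation $\dot f_3-\dot f_2\propto f_3-f_2$, divide by $f_2\log y$ and let $y\to0$. Since $f_3/f_2\to0$, we get $\dot A_2=0$. The other chord, as $y\to1$, gives $\dot B_2=0$. Again $\dot\alpha=0$.

By Appendix B, $\dot\alpha=0$ forces the other four components to vanish. This contradiction proves (27).

Now return to the notation of Appendix C, and label a triple so that $t_i\le t_j\le t_k$. The derivation of (15) did not use Assumption B. If the primed predictors have the same order, (27) and the first part of (15) give
$$|V|\,|\alpha-\alpha'|\lesssim\eta^2(d_{ij}+d_{jk}).$$
If they do not, the same bound follows from the second part of (15). Averaging the squares and using (19), we obtain $\eta|\alpha-\alpha'|\lesssim D/\kappa_0$.

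Finally, replace $\alpha$ by $\alpha'$ in the first term of $R$. Since $\Phi_{t\alpha}$ is bounded, this changes $D$ by $O(\eta|\alpha-\alpha'|)=O(D/\kappa_0)$. Lemma 2 for the known dispersion $\alpha'$, together with the bound on $\eta|\alpha-\alpha'|$, now gives (13) and (14) with constants depending on $K$ and $\kappa_0$. ∎
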